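\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\EQ}{\mathbb E_{\mathbb Q}}
\newcommand{\F}{\mathcal F}
\newcommand{\one}{\mathbf 1}
\newcommand{\bA}{\mathbf A}
\newcommand{\sS}{\mathsf S}
\newcommand{\sP}{\mathsf P}
\newcommand{\sT}{\mathsf T}
\newcommand{\sX}{\mathsf X}
\newcommand{\sY}{\mathsf Y}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\Relu}{ReLU}
\DeclareMathOperator{\Act}{act}

\title{When Lengths Survive Depth:\\ The Joint Effect of Widths and Weight Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

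\begin{document}
\maketitle

\begin{abstract}
We determine the size of the fluctuations of $M_d$, the normalized squared length of the activations at depth $d$, in fully connected $\Relu$ nets with independent symmetric weights of variance $2/\text{fan-in}$. For weights of bounded kurtosis, Hanin and Rolnick showed that $\E M_d^2$ is exponential in the sum of the reciprocal widths. We allow arbitrary widths and an arbitrary weight distribution in each layer. For zero biases and every $0<p\le2$, we prove that $\log\E(M_d/M_0)^p$ agrees with $\log\E\Pi_d^{p-1}$ up to a factor depending only on $p$. Here $\Pi_d$ solves an explicit two-dimensional linear recursion driven by one size-biased weight per layer. This yields necessary and sufficient conditions, also with summable biases, for the infinite-depth limit of $M_d$ to be nonzero and for convergence in $L^p$, $1\le p\le2$. For sparse and heavy-tailed weights the answer differs from the one suggested by the reciprocal widths.
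\end{abstract}

\section{Introduction}

A deep network is hard to train if, at initialization, signals change size drastically as they pass through it. For a fully connected $\Relu$ net with widths $n_0,\dots,n_d$, the size at layer $j$ is measured by $M_j$, the mean square of the activations. Hanin and Rolnick \cite{HR} separated two ways in which things go wrong. The first is exponential drift in the mean of $M_j$. It is removed by any symmetric weight distribution with the variance $2/\text{fan-in}$ proposed by He et al.\ \cite{He}. The second is large fluctuation of $M_j$. Their main theorem \cite[Theorem 5]{HR} ties this to $\sum_j1/n_j$, with constants that depend on the largest kurtosis of the weights.

Those constants matter. Weights with a bounded number of nonzero entries per neuron have kurtosis of the order of the width, and heavy-tailed weights may have infinite kurtosis. For the full class of nets defined in \cite{HR}, two questions therefore remain:
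\begin{itemize}
\item[\textbf{(Q1)}:] How large are the fluctuations of $M_d$ at a given depth?
\item[\textbf{(Q2)}:] When does $M_d$ have a nonzero limit as the depth tends to infinity?
\end{itemize}
We answer both, with no assumption on the weights beyond symmetry and the value of the variance.
\begin{itemize}
\item \textbf{One scalar recursion governs all moments of order at most two.} It gives their logarithms up to constants that do not depend on the depth, the widths, the weight distributions or the input (Theorem \ref{T:main}).
\item \textbf{Survival at infinite depth is equivalent to convergence of one random series.} The series consists of $\sum_j1/n_j$ together with a term for each run of consecutive layers (Theorem \ref{T:limit}).
\item \textbf{The reciprocal widths give the right answer until the kurtosis nears half the width.} Beyond that they can be misleading. A sparse Gaussian net of width $n$ loses its signal at a depth of order $n$, $n/\log n$, $n^\tau$ with $\tau<1$, $\log^2n$ or $\log n$, depending on the number of connections per neuron (Corollary \ref{C:examples}).
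\end{itemize}

\section{Related Work}

The closest refinement of \cite{HR} is due to Hanin and Nica \cite{HN}, following work of Hanin on gradients \cite{Hanin}. For one fixed atomless weight law with all moments finite, they prove an approximate log-normal law for the equivalent matrix product, and they find the leading constant in the logarithm of each integer moment. For Gaussian weights, G\"urb\"uzbalaban and Hu \cite{GH} compute all positive moments exactly. These results are more precise than ours where they apply. Ours is uniform over all weight laws, and this uniformity is what produces necessary and sufficient conditions. Other recent work treats leaky $\Relu$ nets of fixed width \cite{KSK} and Gaussian approximation of wide nets under moment assumptions \cite{BR,Celli}.

Several of our tools come from elsewhere. Replacing $\Relu$ by independent masks is the approach of \cite{HN}. Size-biasing along a distinguished path is standard for branching random walks \cite{Lyons}, where its link with random series of products is well developed \cite{AI}. In a tree, however, paths never meet again, and there is no analogue of the terms $1/n_j$. For directed polymers with positive weights, Birkner \cite{Birkner} obtained a sufficient condition for a nonzero limit by conditioning on the distinguished path. Lemma \ref{L:resolvent} is a counterpart of that argument for signed weights. Lemma \ref{L:mask} is a version of the relation between overlaps and fluctuations found in \cite{CH,CSY}. The replacement argument in Lemma \ref{L:sub} follows the usual proof of the van den Berg--Kesten inequality \cite{BK}. Most of our work goes into the converse, which shows that the conditioned bound has the right order for every net.

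Sparse matrix products were related to polymers with signed or complex weights by Cook and Derrida \cite{CD}; see \cite{DES} for rigorous results on trees. The five scales in our sparse example parallel those of a random walk in a one-dimensional random environment \cite{KKS,Sinai}. The scale $\log^2n$ is also familiar from fronts with a cutoff \cite{BD}.

\section{Results}

This section describes the results informally. Exact statements are in \S\ref{S:formal}, and the proofs are in the appendices.

\subsection{Q1: A Random Sum of Reciprocals}

Think of $M_j$ as a mass spread over the neurons of layer $j$, and follow a typical unit of this mass through the net. It tends to use large weights, so the weights it meets are size-biased. Let $A_j$ be the factor by which the weight it uses at layer $j$ multiplies the mass of the neuron it leaves. The neuron it visits at layer $i$ also collects a mass of about $1/n_i$ from the rest of the net. By layer $j$ this has become $n_i^{-1}A_{i+1}\cdots A_j$. Since $\Relu$ switches off each neuron with probability one half, fluctuations are large when single neurons carry much of the mass. Apart from a term for the input, this leads to
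\[
\Sigma_d=\sum_j\frac1{n_j}+\sum_{i<j}\frac1{n_i}A_{i+1}\cdots A_j .
\]
Each term belongs to an interval of layers. The role of the exponential of this sum is played by $\Pi_d$, the sum of all products of terms whose intervals are disjoint.

\begin{theorem}[Q1 (informal)]
For $0<p\le2$, the logarithm of the $p$th moment of $M_d/M_0$ is comparable to the logarithm of the $(p-1)$st moment of $\Pi_d$, uniformly over all nets.
\end{theorem}

Moments of order $p>1$ measure rare explosions of the length. Moments of order $p<1$ measure its typical collapse.

\subsection{Q2: The Limit of Infinite Depth}

\begin{theorem}[Q2 (informal)]
If the biases are summable, then $M_d$ tends to zero almost surely exactly when $\Sigma_d$ tends to infinity.
\end{theorem}

For example, let $n_j\asymp j^a$ and let the weights have tail index $\theta\in(2,3)$. The reciprocal widths are summable as soon as $a>1$, but the limit is nonzero only for $a>1/(\theta-2)$.

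\subsection{Sparse Architectures}

Suppose each neuron has on average $k$ nonzero incoming weights, each Gaussian of variance $2/k$. Then $A_j$ has the law of $2\chi_3^2/k$, whatever the width. For $k>6$ we have $\E A_j<1$, and long intervals add only a constant factor to $\sum_j1/n_j$. For $k$ between about $4.15$ and $6$, products of the $A_j$ typically decay, but rare intervals dominate $\Sigma_d$. For smaller $k$ the products typically grow, and the width must be exponential in the depth.

\section{Notation}

\begin{definition}[Random nets]\label{D:net}
Fix positive integers $n_0,n_1,\dots$ and symmetric real random variables $W_j,b_j$, $j\ge1$, with $\E W_j^2=1$. Let $W^{(j)}_{\alpha'\alpha}$ and $b^{(j)}_\alpha$ be copies of $W_j$ and $b_j$, all independent. For a fixed nonzero input $\Act^{(0)}=x\in\mathbb R^{n_0}$, set
\[
\Act^{(j)}_\alpha=\Relu\Big(b^{(j)}_\alpha+\sqrt{2/n_{j-1}}\sum_{\alpha'=1}^{n_{j-1}}W^{(j)}_{\alpha'\alpha}\Act^{(j-1)}_{\alpha'}\Big),\quad 1\le\alpha\le n_j,
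\qquad M_j=\frac{\norm{\Act^{(j)}}^2}{n_j}.
\]
\end{definition}

This is the model of \cite{HR}. Atoms are allowed, including at zero.

\begin{definition}[Interval weights]\label{D:int}
Let $m_0(\alpha)=x_\alpha^2/\norm x^2$. Let $X_0,A_1,A_2,\dots$ be independent positive random variables with laws given by
\[
\E f(X_0)=\sum_\alpha m_0(\alpha)f(m_0(\alpha)),\qquad \E f(A_j)=\E\big[W_j^2\,f(2W_j^2/n_j)\big].
\]
Put $\rho_1=1/n_1+X_0A_1$ and $\rho_i=1/n_i$ for $i\ge2$. The weight of the integer interval $I=[i,j]$, $1\le i\le j$, is $s_I=\rho_iA_{i+1}\cdots A_j$. Define
\[
\Sigma_d=\sum_{I\subseteq[1,d]}s_I,\qquad
\Pi_d=\sum_{\mathcal D}\prod_{I\in\mathcal D}s_I,\qquad
\beta_p(d)=\big|\log\E\,\Pi_d^{\,p-1}\big|,
\]
where $\mathcal D$ runs over all families of pairwise disjoint intervals in $[1,d]$, including the empty family.
\end{definition}

Empty products equal $1$. We have $1+\Sigma_d\le\Pi_d\le e^{\Sigma_d}$, and $\Pi_d$ can be computed from
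\[
V_0=X_0,\quad \Pi_0=1,\qquad V_j=A_jV_{j-1}+\Pi_{j-1}/n_j,\qquad \Pi_j=\Pi_{j-1}+V_j .
\]
We write $\Sigma_\infty=\lim_d\Sigma_d$, $a\wedge b=\min(a,b)$ and $a\vee b=\max(a,b)$. The symbol $\asymp$ means equality up to positive constant factors.

\section{Formal statements}\label{S:formal}

Our main result is non-asymptotic. Its inequalities are understood in $[0,\infty]$.

\begin{theorem}\label{T:main}
For each $p\in(0,2]$ there is $c_p>0$, depending only on $p$, with the following property. For every net in Definition \ref{D:net} with zero biases, every input and every $d\ge1$,
\begin{equation}\label{E:main}
c_p\,\beta_p(d)\ \le\ \Big|\log\E\big[(M_d/M_0)^p\big]\Big|\ \le\ 6\,\beta_p(d).
\end{equation}
For arbitrary symmetric biases and $1<p\le2$,
\begin{equation}\label{E:bias}
M_0^p\,e^{c_p\beta_p(d)}\ \le\ \E M_d^p\ \le\ 3\Big(M_0+\sum_{j=1}^d\norm{b_j^2}_{L^p}\Big)^pe^{6\beta_p(d)}.
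\end{equation}
\end{theorem}

The case $p=1/2$ identifies the nets whose lengths are stable across all layers.

\begin{corollary}[Stability across layers]\label{C:stable}
For zero biases, with absolute constants,
\[
\E\big(\sqrt{M_d/M_0}-1\big)^2\asymp\E[1\wedge\Sigma_d].
\]
Along any sequence of such nets and inputs, $\max_{j\le d}|M_j/M_0-1|\to0$ in probability if and only if $\Sigma_d\to0$ in probability.
\end{corollary}

Next we fix infinite sequences of widths and distributions.

\begin{theorem}\label{T:limit}
The probability that $\Sigma_\infty<\infty$ is $0$ or $1$ and does not depend on the input. Suppose $\sum_j\E[b_j^2\wedge n_j]<\infty$. Then $M_d$ converges almost surely to a finite limit $M_\infty$, and:
\begin{enumerate}
\item[(i)] $M_\infty=0$ almost surely if and only if $\Sigma_\infty=\infty$ almost surely.
\item[(ii)] If $\sum_j\E b_j^2<\infty$, the convergence holds in $L^1$ if and only if $\Sigma_\infty<\infty$ almost surely.
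\item[(iii)] If $1<p\le2$ and $\sum_j\norm{b_j^2}_{L^p}<\infty$, the convergence holds in $L^p$ if and only if $\E\Sigma_\infty^{p-1}<\infty$.
\end{enumerate}
\end{theorem}

The standing assumption here is weaker than $\sum_j\E b_j^2<\infty$. For instance, it holds if the widths are bounded and $b_j=\pm2^j$ with total probability $4^{-j}$, and $b_j=0$ otherwise. So the assertion in \cite[Theorem 5]{HR} that summable bias variances are necessary for $\limsup_d M_d<\infty$ needs an additional hypothesis.

Finally, we evaluate these criteria in three cases.

\begin{corollary}[Light, heavy and sparse weights]\label{C:examples}
Let the biases be zero.
\begin{enumerate}
\item[(i)] If $\E W_j^4\le(1-\eps)n_j/2$ for some $\eps\in(0,1)$ and all $j\ge2$, then for $0<p\le2$
\[
\frac{|p-1|}2\sum_{j=1}^d\frac1{n_j}\le\beta_p(d)\le\frac{|p-1|}\eps\Big(\sum_{j=1}^d\frac1{n_j}+\frac{2\,\E W_1^4}{n_1}\sum_\alpha m_0(\alpha)^2\Big).
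\]
\item[(ii)] If all $W_j$ have the same law, with $\PP(|W_j|>t)\asymp t^{-\theta}$ for $t\ge1$ and some $2<\theta<4$, then
\[
\PP(M_\infty>0)>0\iff\sum_j\Big(\frac1{n_j}+\frac1{(n_jn_{j+1})^{\theta/2-1}}\Big)<\infty .
\]
\item[(iii)] Fix $k>0$. Let all widths equal $n\ge k$ and let $x=(1,\dots,1)$. Let each weight be Gaussian of variance $2/k$ with probability $k/n$, and zero otherwise. Let $d_*(n)$ be the least $d$ with $\E\sqrt{M_d/M_0}\le1/2$. As $n\to\infty$, its order is
\begin{center}
\begin{tabular}{ccccc}
\toprule
$k<k_*$&$k=k_*$&$k_*<k<6$&$k=6$&$k>6$\\
\midrule
$\log n$&$\log^2n$&$n^\tau$&$n/\log n$&$n$\\
\bottomrule
\end{tabular}
\end{center}
Here $k_*=e^{2-\gamma_E}\approx4.15$, with $\gamma_E$ Euler's constant, and $\tau$ is the positive solution of $(4/k)^\tau\,\Gamma(\tau+\frac32)=\Gamma(\frac32)$.
\end{enumerate}
\end{corollary}

The constant $6$ in \eqref{E:main} cannot be lowered below $5$. Indeed, dense Gaussian weights and constant width $n$ give $\E(M_d/M_0)^2=(1+5/n)^d$, while part (i) gives $\beta_2(d)\le(1+o(1))d/n$ for $x=(1,\dots,1)$.

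\section{Conclusion}

For fully connected $\Relu$ nets with critical symmetric weights, the widths and the weight distributions affect the activation length through the single quantity $\Pi_d$. It determines the logarithms of the moments of order at most two up to universal factors, and it decides exactly when the signal survives at infinite depth. The sum of reciprocal widths is the part of this quantity that comes from intervals of one layer. We have not treated moments of order above two, shared weights or residual connections, and our results concern initialization only.

\begin{thebibliography}{99}\small
\bibitem{AI} G.~Alsmeyer and A.~Iksanov. A log-type moment result for perpetuities and its application to martingales in supercritical branching random walks. \emph{Electron. J. Probab.} 14, 2009.
\bibitem{BR} K.~Balasubramanian and N.~Ross. Finite-dimensional Gaussian approximation for deep neural networks: universality in random weights. arXiv:2507.12686, 2025.
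\bibitem{BK} J.~van den Berg and H.~Kesten. Inequalities with applications to percolation and reliability. \emph{J. Appl. Probab.} 22, 1985.
\bibitem{Birkner} M.~Birkner. A condition for weak disorder for directed polymers in random environment. \emph{Electron. Commun. Probab.} 9, 2004.
\bibitem{BD} \'E.~Brunet and B.~Derrida. Shift in the velocity of a front due to a cutoff. \emph{Phys. Rev. E} 56, 1997.
\bibitem{CH} P.~Carmona and Y.~Hu. On the partition function of a directed polymer in a Gaussian random environment. \emph{Probab. Theory Related Fields} 124, 2002.
\bibitem{Celli} L.~Celli. Wide neural networks with general weights: convergence rate and explicit dependence on the hyper-parameters. arXiv:2601.21539, 2026.
\bibitem{CSY} F.~Comets, T.~Shiga and N.~Yoshida. Directed polymers in a random environment: path localization and strong disorder. \emph{Bernoulli} 9, 2003.
\bibitem{CD} J.~Cook and B.~Derrida. Lyapunov exponents of large, sparse random matrices and the problem of directed polymers with complex random weights. \emph{J. Stat. Phys.} 61, 1990.
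\bibitem{DES} B.~Derrida, M.~R.~Evans and E.~R.~Speer. Mean field theory of directed polymers with random complex weights. \emph{Comm. Math. Phys.} 156, 1993.
\bibitem{GH} M.~G\"urb\"uzbalaban and Y.~Hu. Fractional moment-preserving initialization schemes for training deep neural networks. \emph{AISTATS}, 2021.
\bibitem{Hanin} B.~Hanin. Which neural net architectures give rise to exploding and vanishing gradients? \emph{NeurIPS}, 2018.
\bibitem{HN} B.~Hanin and M.~Nica. Products of many large random matrices and gradients in deep neural networks. \emph{Comm. Math. Phys.} 376, 2020.
\bibitem{HR} B.~Hanin and D.~Rolnick. How to start training: the effect of initialization and architecture. \emph{NeurIPS}, 2018. arXiv:1803.01719.
\bibitem{Harris} T.~E.~Harris. A lower bound for the critical probability in a certain percolation process. \emph{Proc. Cambridge Philos. Soc.} 56, 1960.
\bibitem{He} K.~He, X.~Zhang, S.~Ren and J.~Sun. Delving deep into rectifiers. \emph{ICCV}, 2015.
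\bibitem{Iglehart} D.~L.~Iglehart. Extreme values in the GI/G/1 queue. \emph{Ann. Math. Statist.} 43, 1972.
\bibitem{Kesten} H.~Kesten. Random difference equations and renewal theory for products of random matrices. \emph{Acta Math.} 131, 1973.
\bibitem{KKS} H.~Kesten, M.~V.~Kozlov and F.~Spitzer. A limit law for random walk in a random environment. \emph{Compositio Math.} 30, 1975.
\bibitem{KSK} C.~Kogler, T.~Schwarz and S.~Kittle. Optimal initialization in depth: Lyapunov initialization and limit theorems for deep leaky ReLU networks. arXiv:2602.10949, 2026.
\bibitem{Lyons} R.~Lyons. A simple path to Biggins' martingale convergence for branching random walk. In \emph{Classical and Modern Branching Processes}, Springer, 1997.
\bibitem{Sinai} Ya.~G.~Sinai. The limiting behavior of a one-dimensional random walk in a random medium. \emph{Theory Probab. Appl.} 27, 1982.
\end{thebibliography}

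\appendix

\section{Proof of Theorem \ref{T:main}}

All terms of \eqref{E:main} vanish for $p=1$. Fix $p\in(0,2]\setminus\{1\}$ and put
\[
q=p-1,\qquad \varphi(y)=y\wedge y^q\ \text{ if }q>0,\qquad \varphi(y)=y\wedge1\ \text{ if }q<0 .
\]
In this appendix, $c$ and $C$ denote positive constants that depend only on $p$. We use Harris's inequality \cite{Harris} in the following form: for nonnegative, coordinatewise nonincreasing functions of independent real variables, the mean of the product is at least the product of the means.

The upper bound is proved in \S\ref{S:upper}. The lower bound is proved first for nets with small fluctuations (\S\ref{S:small}) and then in general, by cutting the net into such pieces (\S\ref{S:ends} and \S\ref{S:cut}).

\subsection{Paths and the spine}

Let $\xi_{j\alpha}$ be independent Bernoulli$(1/2)$ variables, called masks. Define $v_0(\alpha)=|x_\alpha|/\sqrt{n_0}$ and
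\begin{equation}\label{E:linear}
v_j(\alpha)=\frac{\xi_{j\alpha}}{\sqrt{n_j}}\Big(b^{(j)}_\alpha+\sqrt2\sum_{\alpha'}W^{(j)}_{\alpha'\alpha}v_{j-1}(\alpha')\Big).
\end{equation}
Given the previous layer, the preactivations in Definition \ref{D:net} are independent and symmetric, and their law depends only on the absolute values of the entries of that layer. For symmetric $z$, the variable $\Relu(z)$ has the law of $\xi|z|$. So the vectors $(|v_j(\alpha)|)_\alpha$ and $\Act^{(j)}/\sqrt{n_j}$ form Markov chains with the same transitions, and we may take $M_j=\norm{v_j}^2$ for all $j$.

Until \S\ref{S:bias} the biases are zero, and by homogeneity we assume $M_0=1$. Put $a_j(\alpha',\alpha)=2(W^{(j)}_{\alpha'\alpha})^2/n_j$. A path $\gamma=(\gamma_0,\dots,\gamma_d)$ has one neuron in each layer, and its weight is
\[
\omega_\gamma=m_0(\gamma_0)\prod_{j=1}^d\xi_{j\gamma_j}a_j(\gamma_{j-1},\gamma_j).
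\]
Write each $W^{(j)}_{\alpha'\alpha}$ as its modulus times an independent uniform sign, and let $\sigma_\gamma$ be the product of the signs along $\gamma$. With $e_\alpha$ the standard basis,
\[
v_d=\sum_\gamma\sigma_\gamma\sqrt{\omega_\gamma}\,e_{\gamma_d}.
\]
Define the \emph{masses} and their totals by
\[
m_j(\alpha)=\xi_{j\alpha}\sum_{\alpha'}a_j(\alpha',\alpha)m_{j-1}(\alpha'),\qquad Z_j=\sum_\alpha m_j(\alpha).
\]
Let $\F_j$ be generated by the variables $a$ and $\xi$ of layers $1,\dots,j$. Then $Z_j$ is a martingale of mean one, and $Z_d=\sum_\gamma\omega_\gamma=\E[M_d\mid\F_d]$. By Jensen's inequality,
\begin{equation}\label{E:L}
L:=|\log\E Z_d^p|\le|\log\E M_d^p| .
\end{equation}

Define a probability measure $\Q$ on triples $(a,\xi,\pi)$, where $\pi$ is a path called the \emph{spine}, by
\[
\EQ F(a,\xi,\pi)=\sum_\gamma\E[\omega_\gamma F(a,\xi,\gamma)].
\]
The product form of $\omega_\gamma$ gives the following description. The $\pi_j$ are independent, $\pi_0$ has law $m_0$, and the others are uniform. Given $\pi$, all the variables $a$ and $\xi$ are independent. The masks on the spine equal $1$, the variable $a_j(\pi_{j-1},\pi_j)$ has the law of $A_j$, and everything off the spine keeps its law. We therefore realize Definition \ref{D:int} under $\Q$ by $X_0=m_0(\pi_0)$ and $A_j=a_j(\pi_{j-1},\pi_j)$. For functions of these variables alone we write $\E$ or $\EQ$ interchangeably.

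For nonnegative $\F_j$-measurable $F(\alpha)$ we have
\begin{equation}\label{E:spine}
\EQ F(\pi_j)=\E\sum_\alpha m_j(\alpha)F(\alpha).
\end{equation}
In particular, $\Q$ has density $Z_j$ on $\F_j$. The mass $X_j=m_j(\pi_j)$ on the spine satisfies
\begin{equation}\label{E:X}
X_j=A_jX_{j-1}+J_j,\qquad J_j=\sum_{\alpha\ne\pi_{j-1}}a_j(\alpha,\pi_j)m_{j-1}(\alpha).
\end{equation}

\subsection{Sums over disjoint intervals}

For deterministic multipliers $\lambda=(\lambda_I)_{I\subseteq[1,d]}$ with $\lambda_I\ge0$, let $\Sigma(\lambda)$, $\Pi(\lambda)$ and $\beta(\lambda)$ be $\Sigma_d$, $\Pi_d$ and $\beta_p(d)$ with $s_I$ replaced by $\lambda_Is_I$. All three are nondecreasing in $\lambda$. A number stands for a constant multiplier, and a collection of intervals stands for its indicator.

\begin{lemma}\label{L:sub}
\emph{(a)} $\beta(\lambda+\lambda')\le\beta(\lambda)+\beta(\lambda')$.

\emph{(b)} There is $\eps_p>0$ such that $\beta(\lambda)\le4\,\E\varphi(\Sigma(\lambda))$ whenever $\E\varphi(\Sigma(\lambda))\le\eps_p$.
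\end{lemma}

\begin{proof}
Expanding products writes $\Pi(\lambda+\lambda')$ as a sum over disjoint families whose intervals are coloured red, with multiplier $\lambda$, or blue, with multiplier $\lambda'$. Hence $\Pi(\lambda+\lambda')\le\Pi(\lambda)\Pi(\lambda')$. For $q<0$, part (a) now follows from Harris's inequality, and part (b) from $\Pi^q\ge e^{-\Sigma}\ge1-\varphi(\Sigma)$.

Let $q>0$. Write $\bA=(X_0,A_1,\dots,A_d)$ and let $\bA'$ be an independent copy. Suppose $F(\bA,\bA')$ is a polynomial with nonnegative coefficients that has total degree at most one in each pair formed by a coordinate and its copy. Then for concave $f\ge0$,
\begin{equation}\label{E:decouple}
\E f(F(\bA,\bA))\le\E f(F(\bA,\bA')).
\end{equation}
To see this, replace the coordinates of the second argument one at a time. At each step we compare $u_0+(u_1+u_2)A$ with $u_0+u_1A+u_2A'$, where the $u_i\ge0$ are independent of $(A,A')$. The second expression is a convex combination of the first and its identically distributed copy $u_0+(u_1+u_2)A'$.

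Evaluate red intervals at $\bA$ and blue ones at $\bA'$. Disjointness gives the degree condition, and the resulting polynomial is at most $\Pi(\lambda)(\bA)\,\Pi(\lambda')(\bA')$. So \eqref{E:decouple} with $f(y)=y^q$ proves (a).

For (b), drop $\lambda$ from the notation. In each nonempty family, colour the leftmost interval red and the rest blue. Then \eqref{E:decouple} gives $\E\varphi(\Pi-1)\le\E\varphi(\Sigma\Pi')$, with $\Pi'$ an independent copy of $\Pi$. The function $\varphi$ is subadditive, and $\varphi(yz)\le\varphi(y)+y^q\varphi(z)$, as one sees by separating $z\le1$ from $z>1$. Thus
\[
\E\varphi(\Pi-1)\le2\,\E\varphi(\Sigma)+\E\Sigma^q\;\E\varphi(\Pi-1).
\]
For small $\eps_p$ we have $\E\Sigma^q\le\eps_p^q+\eps_p\le1/2$. Also $\E\Pi^q\le\sum_{\mathcal D}\prod_{I\in\mathcal D}\E(\lambda_Is_I)^q<\infty$, so the last term can be absorbed on the left. Finally, $\beta\le\E\Pi^q-1\le\E\varphi(\Pi-1)$.
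\end{proof}

\subsection{The upper bound}\label{S:upper}

\begin{lemma}\label{L:resolvent}
For every $t>0$,
\[
\E\frac{M_d}{M_d+t}\ \ge\ \E\frac1{\Pi(6)+t}.
\]
Consequently $\E M_d^p\ge\E\Pi(6)^q$ if $p<1$, and $\E M_d^p\le\E\Pi(6)^q$ if $p>1$.
\end{lemma}

\begin{proof}
Let $g_\gamma$ be the value of $g=1/(\Pi(6)+t)$ at $X_0=m_0(\gamma_0)$ and $A_j=a_j(\gamma_{j-1},\gamma_j)$. Put $z=\sum_\gamma g_\gamma\sigma_\gamma\sqrt{\omega_\gamma}\,e_{\gamma_d}$. Completing a square gives
\[
\frac{M_d}{M_d+t}\ge2\langle v_d,z\rangle-(M_d+t)\norm z^2 .
\]
The $\sigma_\gamma$ are orthonormal, so $\E\langle v_d,z\rangle=\E g$ and $\E\norm z^2=\E g^2$. The first claim therefore follows from
\begin{equation}\label{E:four}
\E\big[M_d\norm z^2\big]\le\E\big[g^2\,\Pi(6)\big].
\end{equation}

To prove \eqref{E:four}, first average over the signs. This gives the sum of $g_{\gamma^1}g_{\gamma^2}\prod_{l=1}^4\sqrt{\omega_{\gamma^l}}$ over quadruples of paths that use each edge an even number of times and satisfy $\gamma^1_d=\gamma^2_d$ and $\gamma^3_d=\gamma^4_d$. By symmetry in $\gamma^1,\gamma^2$, replacing $g_{\gamma^1}g_{\gamma^2}$ by $g_{\gamma^1}^2$ can only increase the sum.

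Put $\gamma=\gamma^1$. At each step the four edges form a multiset $\{e,e,e',e'\}$, where $e$ is the edge of $\gamma$. The edges $e'$ join up to a path $\gamma'$, and $\prod_l\sqrt{\omega_{\gamma^l}}=\omega_\gamma\omega_{\gamma'}$. To recover the quadruple from $(\gamma,\gamma')$, we must say which of $\gamma^2,\gamma^3,\gamma^4$ accompanies $\gamma^1$ at each layer where $\gamma_j\ne\gamma'_j$. This choice is constant along consecutive such layers, and it is forced at layer $d$. So there are at most $3^{r(\gamma,\gamma')}$ quadruples, where $r(\gamma,\gamma')$ counts the $j\ge1$ with $\gamma_{j-1}\ne\gamma'_{j-1}$ and $\gamma_j=\gamma'_j$. Hence
\[
\E\big[M_d\norm z^2\big]\le\EQ\Big[g^2\sum_{\gamma'}3^{r(\pi,\gamma')}\omega_{\gamma'}\Big].
\]
Condition on $\pi$ and $A_1,\dots,A_d$. The $j$th factor of $\omega_{\gamma'}$ has mean
\[
\begin{cases}
1/n_j&\text{if }\gamma'_j\ne\pi_j,\\
2/n_j&\text{if }\gamma'_j=\pi_j\text{ and }\gamma'_{j-1}\ne\pi_{j-1},\\
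A_j&\text{if }\gamma'_j=\pi_j\text{ and }\gamma'_{j-1}=\pi_{j-1}.
\end{cases}
\]
Fix the set $\{j\ge1:\gamma_j'=\pi_j\}$ and sum over the remaining choices. Each layer outside the set contributes at most $1$. A maximal interval $I=[i,j]$ of the set with $i\ge2$ contributes $6s_I$. If $i=1$, summing over $\gamma'_0$ gives $(6(1-X_0)/n_1+X_0A_1)A_2\cdots A_j\le6s_I$. If $1$ is not in the set, the sum over $\gamma_0'$ contributes $1$. The total over all sets is at most $\Pi(6)$, which proves \eqref{E:four}.

For $q<0$, integrate the first claim against $t^q\,dt$. For $q>0$, use $\E M_d=1$ to rewrite it as
\[
\E\frac{M_d^2}{M_d+t}\le\E\frac{\Pi(6)}{\Pi(6)+t}.
\]
If $q<1$, integrate against $t^{q-1}dt$. If $q=1$, multiply by $t$ and let $t\to\infty$.
\end{proof}

Lemmas \ref{L:resolvent} and \ref{L:sub}(a) give $|\log\E M_d^p|\le\beta(6)\le6\beta_p(d)$. By \eqref{E:L}, the proof of \eqref{E:main} will be complete once we show
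\begin{equation}\label{E:goal}
\beta_p(d)\le CL .
\end{equation}

\subsection{The lower bound when fluctuations are small}\label{S:small}

Put
\[
\Xi=\sum_{j=1}^dX_j,\qquad Z^*=\max_{0\le j\le d}Z_j,\qquad D(K)=\E\big[|Z_d-1|\,(K\wedge|Z_d-1|)\big].
\]
Note that $D(K)\le2K$ and $D(2)\le2D(1)$.

\begin{lemma}\label{L:mask}
With absolute constants,
\begin{align}
\sum_{j=1}^d\EQ[X_j;\,Z_j\le K]&\le CD(K)&&(K>0),\label{E:mask1}\\
K\,\Q(Z^*>K)&\le16D(K)&&(K\ge2),\label{E:mask2}\\
\EQ[K\wedge\Xi]&\le CD(K)&&(K\ge1).\label{E:mask3}
\end{align}
\end{lemma}

\begin{proof}
Let $\E'$ and $\PP'$ denote averaging over the masks of layer $j$ only. Write $m_j(\alpha)=K\xi_{j\alpha}u_\alpha$, where $u_\alpha$ does not depend on these masks, and put $U=\sum_\alpha u_\alpha^2$ and $\bar Z=\E'Z_j$. Then
\[
\E'e^{-Z_j/K}=e^{-\bar Z/K}\prod_\alpha\cosh(u_\alpha/2)\ge e^{-\bar Z/K}(1+U/8).
\]
On $\{Z_j\le K\}$ we have $\sum_\alpha m_j(\alpha)^2\le K^2(1\wedge U)$. Therefore
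\[
\E'e^{-Z_j/K}-e^{-\bar Z/K}\ge\frac U{8+U}\,\E'e^{-Z_j/K}\ge\frac{1\wedge U}{9e}\,\PP'(Z_j\le K)\ge\frac1{9eK^2}\,\E'\Big[\sum_\alpha m_j(\alpha)^2;\,Z_j\le K\Big].
\]
Jensen's inequality gives $\E e^{-\bar Z/K}\ge\E e^{-Z_{j-1}/K}$. Take expectations, use \eqref{E:spine}, and sum over $j$. The left side of \eqref{E:mask1} is then at most $9e\,(\E f(Z_d)-f(1))$, where $f(z)=K^2e^{-z/K}$. On $[0,\infty)$ we have $0\le f''\le1$ and $-K\le f'\le0$, so
\[
f(z)-f(1)-f'(1)(z-1)\le|z-1|\,(K\wedge|z-1|).
\]
This proves \eqref{E:mask1}.

Stop the martingale when it first exceeds $K$. Since $z\le4(z-3K/4)$ for $z>K$, optional stopping gives $\Q(Z^*>K)\le4\,\E(Z_d-3K/4)_+$. If $K\ge2$ and $z\ge3K/4$, then $z-1$ is at least both $K/4$ and $z-3K/4$. This proves \eqref{E:mask2}. For $K\ge2$, adding \eqref{E:mask1} and \eqref{E:mask2} gives \eqref{E:mask3}. The range $1\le K\le2$ follows from $D(2)\le2D(1)$.
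\end{proof}

We next pass from $\Xi$ to $\Sigma_d$. The inflow $J_i$ has mean of order $1/n_i$, but for sparse weights it may be zero with high probability. The proof shows that a fixed fraction of its mean still comes from values below the median of $X_i$.

\begin{lemma}\label{L:inflow}
There is an absolute constant $\delta_0>0$ such that, if $D(1)\le\delta_0$, then $\E[K\wedge\Sigma_d]\le C\,\EQ[K\wedge\Xi]$ for all $K>0$.
\end{lemma}

\begin{proof}
Let $T_i=\sum_{j=i}^dA_{i+1}\cdots A_j$. By \eqref{E:X},
\[
\Sigma_d=\rho_1T_1+\sum_{i\ge2}\frac{T_i}{n_i},\qquad \Xi=X_1T_1+\sum_{i\ge2}J_iT_i,\qquad \Xi\ge X_iT_i\quad(i\ge1).
\]
Under $\Q$, the sequence $(A_l)_{l>i}$ is independent of $(X_i,J_i,Z_{i-1})$.

\emph{The first term.} We have $X_0A_1T_1\le\Xi$. By \eqref{E:spine}, $\Q(X_1<1/(2n_1))\le1/2$, so $\E[K\wedge(T_1/n_1)]\le4\,\EQ[K\wedge\Xi]$. Hence $\E[K\wedge\rho_1T_1]\le5\,\EQ[K\wedge\Xi]$.

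\emph{Truncated inflows.} For $i\ge2$, let $h_i$ be a median of $X_i$ under $\Q$, and put $G_i=J_i\one\{J_i\le h_i,\ Z_{i-1}\le2\}$. We claim that
\begin{equation}\label{E:G}
\EQ G_i\ge1/(4n_i).
\end{equation}
Let $a(\alpha)$ be fresh independent copies of $2W_i^2/n_i$, and let $R=\sum_\alpha a(\alpha)m_{i-1}(\alpha)$. Given $\F_{i-1}$ and $\pi$, the inflow $J_i$ has the law of $J=R-a(\pi_{i-1})X_{i-1}$, and
\[
J\one\{J\le h_i\}\ge R\one\{R\le h_i\}-a(\pi_{i-1})X_{i-1}.
\]
By \eqref{E:spine}, the average of $R\one\{R\le h_i\}$ over the fresh variables equals $(2/n_i)Z_{i-1}\Q(X_i\le h_i\mid\F_{i-1})$. Using \eqref{E:mask1}, we get
\begin{align*}
\frac{n_i}2\,\EQ G_i&\ge\EQ[Z_{i-1};\,X_i\le h_i,\ Z_{i-1}\le2]-\EQ[X_{i-1};\,Z_{i-1}\le2]\\
&\ge\tfrac14-\tfrac12\,\Q\big(Z_{i-1}\notin[\tfrac12,2]\big)-CD(2).
\end{align*}
Here $\Q(Z_{i-1}>2)\le8D(2)$ by \eqref{E:mask2}. Also $\Q(Z_{i-1}<\frac12)\le\E|Z_{i-1}-1|\le\E|Z_d-1|\le D(1)+D(1)^{1/2}$. So \eqref{E:G} holds if $\delta_0$ is small.

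\emph{Summing the inflows.} For $i\ge2$, define
\[
y_i=\Big(K\wedge\sum_{l\ge i}\frac{T_l}{n_l}-K\wedge\sum_{l>i}\frac{T_l}{n_l}\Big)\one\{h_iT_i\le K\}.
\]
This is a function of $(A_l)_{l>i}$, with $0\le y_i\le T_i/n_i$ and $\sum_iy_i\le K$. To remove the indicators we argue as in L\'evy's maximal inequality. The event that $i$ is the largest index with $h_iT_i>K$ is independent of $\{X_i\ge h_i\}$, and the two events together imply $\Xi>K$. So such an index exists with probability at most $2\Q(\Xi>K)$, and
\begin{equation}\label{E:levy}
\E\Big[K\wedge\sum_{i\ge2}\frac{T_i}{n_i}\Big]\le\sum_{i\ge2}\E y_i+2\,\EQ[K\wedge\Xi].
\end{equation}

Let $U_i=n_iy_iG_i$ and $U=\sum_{i\ge2}U_i$. Then $U_i\le K\wedge J_iT_i$, so $U\le\Xi$. By independence and \eqref{E:G}, $\EQ U\ge\frac14\sum_i\E y_i$. The $U_i$ are adapted to $\mathcal H_i=\sigma(\F_i,\pi,A_1,\dots,A_d)$. Since $\EQ[J_i\mid\mathcal H_{i-1}]\le2Z_{i-1}/n_i$, we have $\EQ[U_i\mid\mathcal H_{i-1}]\le4y_i$. Therefore
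\[
\EQ U^2\le K\,\EQ U+2\sum_i\EQ\Big[U_i\sum_{l>i}4y_l\Big]\le9K\,\EQ U .
\]
Since $9(K\wedge u)\ge(9K)\wedge u\ge u-u^2/(36K)$, we obtain
\[
\EQ[K\wedge\Xi]\ge\EQ[K\wedge U]\ge\frac1{12}\EQ U\ge\frac1{48}\sum_i\E y_i .
\]
Together with \eqref{E:levy} and the bound on the first term, this proves the lemma.
\end{proof}

The function $\varphi$ is concave, nondecreasing and equal to $y$ on $[0,1]$. It is therefore an average of the functions $K\wedge y$ over $K\in[1,\infty]$. Moreover, $z^p-1-p(z-1)$ has constant sign on $[0,\infty)$, and its modulus is at least $c|z-1|\varphi(|z-1|)$. Averaging \eqref{E:mask3} over $K$, with $K=\infty$ handled by monotone convergence, gives for every net
\begin{equation}\label{E:phi}
D(1)+\EQ\varphi(\Xi)\le C\,\E\big[|Z_d-1|\,\varphi(|Z_d-1|)\big]\le C\,|\E Z_d^p-1| .
\end{equation}
If $L$ is small, the right side is at most $CL$. Lemma \ref{L:inflow} then applies, and averaging it over $K$ gives $\E\varphi(\Sigma_d)\le CL$. By Lemma \ref{L:sub}(b), there is $\delta=\delta(p)>0$ such that for every net
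\begin{equation}\label{E:local}
L\le\delta\quad\Longrightarrow\quad\beta_p(d)\le CL .
\end{equation}

\subsection{The two ends of a long interval}\label{S:ends}

For a positive random variable $V$, put $\psi_V(y)=\E[1\wedge(y/V)]$ for $y>0$. This function is continuous and nondecreasing, with limits $0$ and $1$. The next lemma needs no smallness assumption.

\begin{lemma}\label{L:ends}
\emph{(a)} Let $n_0=1$, $d\ge0$ and $T=\sum_{j=0}^dA_1\cdots A_j$. Then
\[
\E[Z_d\wedge y]\le C\psi_T(y)^{1/3},\qquad\text{and}\qquad\E T^q\le C\,\E Z_d^p\ \text{ if }q>0 .
\]
\emph{(b)} For any input and $d\ge1$, let $S=\sum_{i=1}^ds_{[i,d]}$. Then
\[
\Q(X_d\le y)\le C\psi_S(y)^{1/4},\qquad\text{and}\qquad\E S^q\le C\,\E\sum_\alpha m_d(\alpha)^p\ \text{ if }q>0 .
\]
\end{lemma}

\begin{proof}
(a) Here $X_0=1$, so $T\le1+\Xi$. The moment bound follows from $T^q\le1+\varphi(\Xi)$ and \eqref{E:phi}. Since $Z^*\ge1$, inequality \eqref{E:mask1} gives $\EQ[T;\,Z^*\le K]\le CK$ for every $K>0$. For $K'\ge y$, Doob's and Markov's inequalities yield
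\[
\E[Z_d\wedge y]\le y\,\PP(Z^*>K)+\Q(Z^*\le K)\le\frac yK+\frac{CK}{K'}+\Q(T\le K')\le\frac yK+\frac{CK}{K'}+\frac{K'}y\psi_T(y).
\]
Take $K=y\,\psi_T(y)^{-1/3}$ and $K'=y\,\psi_T(y)^{-2/3}$.

(b) We reverse the net. Write $S=S'+S''$, where $S'=\sum_{i=1}^dn_i^{-1}A_{i+1}\cdots A_d$ and $S''=X_0A_1\cdots A_d\le X_d$. Put $R=\frac{n_d}2\sum_\alpha a_d(\alpha,1)m_{d-1}(\alpha)$. By \eqref{E:spine}, $\EQ f(X_d)=\E[Rf(2R/n_d)]$. The average of $R$ over the weights of the first layer is
\[
\widetilde Z=\sum_{\gamma_1,\dots,\gamma_{d-1}}\ \prod_{j=1}^{d-1}\xi_{j\gamma_j}\frac{2\big(W^{(j+1)}_{\gamma_j\gamma_{j+1}}\big)^2}{n_j},\qquad\gamma_d=1 .
\]
This is the final total mass of a net with widths $1,n_{d-1},\dots,n_1$ and weight laws $W_d,\dots,W_2$. The size-biased factors of that net have the laws of $A_jn_j/n_{j-1}$, so its variable $T$ has the law of $n_dS'$. For $q>0$, Jensen's inequality and (a) give
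\[
\E\sum_\alpha m_d(\alpha)^p=\EQ X_d^q=(2/n_d)^q\,\E R^p\ge(2/n_d)^q\,\E\widetilde Z^p\ge c\,\E(S')^q .
\]
Together with $S''\le X_d$, this proves the moment bound. In the same way,
\[
\Q(X_d\le y)\le\E[R\wedge n_dy]\le\E[\widetilde Z\wedge n_dy]\le C\psi_{S'}(y)^{1/3}.
\]
Also $\Q(X_d\le y)\le\psi_{S''}(y)$, and $\psi_{S'}\psi_{S''}\le2\psi_S$ by Harris's inequality. Hence $\Q(X_d\le y)^4\le C\psi_S(y)$.
\end{proof}

\subsection{The lower bound in general}\label{S:cut}

\paragraph{Windows.} For an interval of layers $B=[i,j]$, called a window, let $Z_B=Z_j$ if $i=1$. If $i\ge2$, let
\[
Z_B=\sum_{\gamma_i,\dots,\gamma_j}\frac{2\xi_{i\gamma_i}}{n_i}\prod_{l=i+1}^j\xi_{l\gamma_l}a_l(\gamma_{l-1},\gamma_l).
\]
This is the final total mass of a net with one input and first weight law $\pm1$. That net has $3/n_i$ in place of $\rho_i$, so its interval weights are at least $s_I$ for $I\subseteq B$. Thus \eqref{E:local} and Lemma \ref{L:ends} apply to windows. Put $L(B)=|\log\E Z_B^p|$, with $L(\emptyset)=0$.

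For pairwise disjoint windows, the $Z_B$ are independent, and their product is the conditional mean of $Z_d$ given the variables that occur in them. By Jensen's inequality,
\begin{equation}\label{E:super}
\sum_BL(B)\le L\qquad\text{for pairwise disjoint windows }B .
\end{equation}

\paragraph{Cuts.} By \eqref{E:local} we may assume $\delta<L<\infty$. Set $k_0=0$. As long as possible, let $k_t$ be the least $k\in(k_{t-1},d]$ with $L((k_{t-1},k])>\delta$. This produces cuts $k_1<\dots<k_N$, and \eqref{E:super} gives $1\le N\le L/\delta$. Put $k_{N+1}=d+1$.

Each open gap $B=(k_{t-1},k_t)$, $1\le t\le N+1$, has $L(B)\le\delta$. By \eqref{E:local}, Lemma \ref{L:sub}(a) and \eqref{E:super}, the collection of intervals that contain no cut has $\beta\le CL$. Let $\mathcal C$ be the collection of intervals that contain a cut. By Lemma \ref{L:sub}(a) again, \eqref{E:goal} will follow from
\begin{equation}\label{E:cutgoal}
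\beta(\mathcal C)\le C(L+N).
\end{equation}

A \emph{run} is an interval $g=[r,t]\subseteq[1,N]$. Let $\mathcal C_g$ be the collection of intervals whose cuts are exactly $k_r,\dots,k_t$. They lie in the window $B_g=(k_{r-1},k_{t+1})$, and
\[
\Sigma(\mathcal C_g)=\sS_r\,\sP_{r+1}\cdots\sP_t\,\sT_t,
\]
where
\[
\sS_t=\sum_{k_{t-1}<i\le k_t}s_{[i,k_t]},\qquad \sP_t=A_{k_{t-1}+1}\cdots A_{k_t},\qquad \sT_t=\sum_{k_t\le j<k_{t+1}}A_{k_t+1}\cdots A_j .
\]
A \emph{pattern} $\mathcal P$ is a family of pairwise disjoint runs. There are at most $3^N$ patterns, since each cut is unused, starts a run or continues one. If the runs of a pattern are numbered from left to right, the odd-numbered runs have pairwise disjoint windows, and so do the even-numbered ones.

For a neuron $\alpha$ of layer $k_t$, let $Y_t(\alpha)$ be the total mass at layer $k_{t+1}-1$ produced by a unit mass at $\alpha$. It is the final total mass of a net with one input, whose variable $T$ in Lemma \ref{L:ends}(a) has the law of $\sT_t$.

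\paragraph{The case $p>1$.} Fix $g=[r,t]$ and let $m(\alpha)$ be the masses at layer $k_t$ in the net of the window $B_g$. Then $Z_{B_g}=\sum_\alpha m(\alpha)Y_t(\alpha)$, with $m$ independent of $Y_t$. By both parts of Lemma \ref{L:ends},
\[
e^{L(B_g)}\ge\E\sum_\alpha m(\alpha)^p\cdot\E Y_t(1)^p\ge c\,\E(\sS_r\sP_{r+1}\cdots\sP_t)^q\,\E\sT_t^q=c\,\E\Sigma(\mathcal C_g)^q .
\]
Any two intervals of $\mathcal C_g$ intersect, so $\Pi(\mathcal C_g)=1+\Sigma(\mathcal C_g)$ and $\beta(\mathcal C_g)\le C+L(B_g)$. Each disjoint family in $\mathcal C$ determines a pattern, so $\Pi(\mathcal C)\le\sum_{\mathcal P}\Pi(\bigcup_{g\in\mathcal P}\mathcal C_g)$. Subadditivity of $y^q$, Lemma \ref{L:sub}(a) and \eqref{E:super} now give
\[
\E\Pi(\mathcal C)^q\le\sum_{\mathcal P}\prod_{g\in\mathcal P}e^{C+L(B_g)}\le3^Ne^{CN+2L}.
\]
This proves \eqref{E:cutgoal}.

\paragraph{The case $p<1$.} We work under $\Q$. Let $\sX_t$ be the mass at $\pi_{k_t}$ in the net of the window $(k_{t-1},k_t]$, and let $\sY_t=Y_t(\pi_{k_t})$. By the description of $\Q$, the variable $\sX_t$ has the law of the final spine mass of that net, and $\sY_t$ has the size-biased law of $Y_t(1)$. Lemma \ref{L:ends} gives the first two of the following bounds, and the third is immediate:
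\[
\Q(\sX_t\le y)\le C\psi_{\sS_t}(y)^{1/4},\qquad \Q(\sY_t\le y)\le C\psi_{\sT_t}(y)^{1/3},\qquad \Q(\sP_t\le y)\le\psi_{\sP_t}(y).
\]
So each of $\psi_{\sS_t}(\sX_t)$, $\psi_{\sT_t}(\sY_t)$ and $\psi_{\sP_t}(\sP_t)$ is at most $\eps$ with probability at most $C\eps^{1/4}$. Each therefore has a moment of order $-1/5$ that is at most $C$. Let $\Phi_1,\Phi_2,\Phi_3$ be the products of these three quantities over $t=1,\dots,N$. Within each product the factors involve disjoint sets of layers and are independent. Hence
\begin{equation}\label{E:Phi}
\EQ\Phi_l^{-1/5}\le C^N,\qquad l=1,2,3 .
\end{equation}

Let $Z'$ be the sum of $\prod_{g\in\mathcal P}Z_{B_g}$ over the patterns whose windows are pairwise disjoint. Each term has mean one under the original law, so
\begin{equation}\label{E:Zprime}
\EQ[Z'/Z_d]\le\E Z'\le3^N .
\end{equation}
Keeping only the paths that follow the spine from layer $k_r$ to layer $k_t$ shows that $Z_{B_g}\ge\sX_r\sP_{r+1}\cdots\sP_t\sY_t$. Splitting each pattern into its odd and even runs therefore gives
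\[
\sum_{\mathcal P}\prod_{[r,t]\in\mathcal P}\sX_r\sP_{r+1}\cdots\sP_t\sY_t\le(Z')^2 .
\]

Now let tildes denote quantities computed from an independent copy of $(X_0,A_1,\dots,A_d)$. We have $\widetilde\Pi(\mathcal C)\le\sum_{\mathcal P}\prod_{[r,t]\in\mathcal P}\widetilde\sS_r\widetilde\sP_{r+1}\cdots\widetilde\sP_t\widetilde\sT_t$, and each factor occurs at most once in each term. Comparing with the previous display,
\[
\frac1{\widetilde\Pi(\mathcal C)}\ge\frac1{(Z')^2}\prod_{t=1}^N\Big(1\wedge\frac{\sX_t}{\widetilde\sS_t}\Big)\Big(1\wedge\frac{\sY_t}{\widetilde\sT_t}\Big)\Big(1\wedge\frac{\sP_t}{\widetilde\sP_t}\Big).
\]
Average over the copy and apply Harris's inequality. The number $h=\E[1/\Pi(\mathcal C)]$ then satisfies $h\ge\Phi_1\Phi_2\Phi_3/(Z')^2$ almost surely under $\Q$. Equivalently,
\[
Z_d^{-2}\le h\,(Z'/Z_d)^2\,(\Phi_1\Phi_2\Phi_3)^{-1}.
\]
Raise this to the power $1/20$ and apply H\"older's inequality with four equal exponents. By \eqref{E:Phi} and \eqref{E:Zprime},
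\[
\E Z_d^{9/10}=\EQ Z_d^{-1/10}\le C^Nh^{1/20}.
\]
The function $u\mapsto-\log\E Z_d^u$ is concave and nonnegative on $(0,1]$, so its value at $9/10$ is at most $L/(p\wedge(1-p))$. Since $\Pi(\mathcal C)^q\ge1/\Pi(\mathcal C)$, we conclude that $\beta(\mathcal C)\le-\log h\le C(L+N)$. This proves \eqref{E:cutgoal}, and with it \eqref{E:main}.

\subsection{Biases}\label{S:bias}

By linearity of \eqref{E:linear}, $v_d=\sum_{i=0}^dv_d^{(i)}$, where $v_d^{(0)}$ is the response to the input and $v_d^{(i)}$ is the response to the biases of layer $i$. Changing the signs of those biases preserves the law and changes only the sign of $v_d^{(i)}$. By convexity, $\E M_d^p\ge\E\norm{v_d^{(0)}}^{2p}$, which gives the lower bound in \eqref{E:bias}.

For independent uniform signs $\sigma_i$ and fixed vectors $u_i$, we have $\E\norm{\sum_i\sigma_iu_i}^4\le3(\sum_i\norm{u_i}^2)^2$. With Jensen's and Minkowski's inequalities, this gives
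\begin{equation}\label{E:mink}
\E M_d^p\le3\Big(\sum_{i=0}^d\big(\E\norm{v_d^{(i)}}^{2p}\big)^{1/p}\Big)^p .
\end{equation}
Let $i\ge1$, suppose $0<\E|b_i|^{2p}<\infty$, and put $\nu=\E b_i^2$. Then $v_d^{(i)}$ is the output of a bias-free net with one input, $M_0=\nu/2$ and first weight law $b_i/\sqrt\nu$. That net has $(1+2H)/n_i$ in place of $\rho_i$. Here $H$ is an independent size-biased copy of $b_i^2/\nu$, so $\E H^q=\E|b_i|^{2p}/\nu^p\ge1$. At most one interval of a disjoint family starts at $i$. Lemma \ref{L:resolvent} therefore gives
\[
\E\norm{v_d^{(i)}}^{2p}\le(\nu/2)^p\,\E(1+2H)^q\,\E\Pi(6)^q\le\frac{1+2^q}{2^p}\,\E|b_i|^{2p}\,e^{6\beta_p(d)}\le\E|b_i|^{2p}\,e^{6\beta_p(d)}.
\]
Inserting this and \eqref{E:main} into \eqref{E:mink} completes the proof of Theorem \ref{T:main}. \qed

\section{Proof of Corollary \ref{C:stable}}

Take $M_0=1$. By \eqref{E:main} and $1+\Sigma_d\le\Pi_d\le e^{\Sigma_d}$,
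\[
\E(\sqrt{M_d}-1)^2=2\big(1-\E\sqrt{M_d}\big)\asymp1\wedge\beta_{1/2}(d)\asymp1-\E\Pi_d^{-1/2}\asymp\E[1\wedge\Sigma_d].
\]
The process $M_j$ is a martingale, so $(\sqrt{M_j}-1)^2$ is a submartingale. If $\Sigma_d\to0$ in probability, Doob's maximal inequality gives $\max_j|M_j-1|\to0$ in probability. Conversely, if $M_d\to1$ in probability, then $\E\sqrt{M_d}\to1$, because $\sqrt{M_d}$ is bounded in $L^2$. Hence $\E[1\wedge\Sigma_d]\to0$. \qed

\section{Proof of Theorem \ref{T:limit}}

From now on let $T_i=\sum_{j\ge i}A_{i+1}\cdots A_j$ be the infinite series. Then $\Sigma_\infty=\sum_i\rho_iT_i$ and $T_i=1+A_{i+1}T_{i+1}$. So for each $k\ge1$, the sum $\Sigma_\infty$ is finite exactly when $\sum_{i>k}T_i/n_i$ is. This is a tail event, and Kolmogorov's zero--one law applies. Its probability is unaffected by the input, or by changing or removing finitely many initial layers.

\paragraph{Zero biases.} Take $M_0=1$. The nonnegative martingale $M_d$ converges almost surely. If $\Sigma_\infty=\infty$, then $\beta_{1/2}(d)\to\infty$. By \eqref{E:main}, $\E\sqrt{M_d}\to0$, so $M_\infty=0$. If $\Sigma_\infty<\infty$, Lemma \ref{L:resolvent} and bounded convergence give
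\[
\E M_\infty\ge\E\frac{tM_\infty}{M_\infty+t}\ge\E\frac t{e^{6\Sigma_\infty}+t}.
\]
The right side tends to $1$ as $t\to\infty$. Hence $\E M_\infty=1$, and $M_d\to M_\infty$ in $L^1$.

\paragraph{Convergence and part (i).} Put $\eps_k=\sum_{j>k}\E[b_j^2\wedge n_j]$. In the layers $j>k$, replace by zero every bias whose square exceeds $n_j$. The probability that this changes anything is at most $\sum_{j>k}n_j\PP(b_j^2>n_j)\le\eps_k$. Given the first $k$ layers, the modified $M_d$ is a nonnegative submartingale with mean at most $M_k+\eps_k$, so it has a finite limit. Since $\eps_k\to0$, the original $M_d$ has a finite limit almost surely.

Suppose $\Sigma_\infty=\infty$. The modified $v_d$ is the sum of the response to $v_k$ and a vector of mean square at most $\eps_k$. The first part tends to zero by the bias-free case. Letting $k\to\infty$ shows that $M_d\to0$ in probability.

Suppose instead $\Sigma_\infty<\infty$, and write $v_d=v_d^{(0)}+u$. Changing the signs of all biases replaces $u$ by $-u$, and one of $v_d^{(0)}\pm u$ has norm at least $\norm{v_d^{(0)}}$. So $\PP(M_d\ge y)\ge\frac12\PP(\norm{v_d^{(0)}}^2\ge y)$ for all $y$. By the bias-free case, $M_\infty$ is not almost surely zero.

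\paragraph{Part (ii).} If $\Sigma_\infty<\infty$, each sequence $(\norm{v_d^{(i)}}^2)_d$ is uniformly integrable by the bias-free case. Also $\E\norm{\sum_{i>k}v_d^{(i)}}^2\le\sum_{i>k}\E b_i^2$ for all $d$. Hence $M_d$ is uniformly integrable. Conversely, $\E M_d\ge M_0>0$, so convergence in $L^1$ rules out $M_\infty=0$, and (i) applies.

\paragraph{Part (iii).} Since $M_d$ is a nonnegative submartingale, it converges in $L^p$ exactly when it is bounded in $L^p$. By \eqref{E:bias}, this is equivalent to $\sup_d\beta_p(d)<\infty$, which implies $\E\Sigma_\infty^q<\infty$. Conversely, suppose $\E\Sigma_\infty^q<\infty$. By dominated convergence, there is $k\ge1$ with $\E\varphi(\sum_{i>k}T_i/n_i)\le\eps_p$. For each $i\le k$, the intervals that start at $i$ intersect pairwise. So Lemma \ref{L:sub} gives $\beta_p(d)\le4\eps_p+k\log\E(1+\Sigma_\infty)^q$ for all $d$. \qed

\section{Proof of Corollary \ref{C:examples}}

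\paragraph{Part (i).} Intervals of one layer give $\Pi_d\ge\prod_j(1+1/n_j)$, which yields the lower bound. Disjoint intervals have independent weights, so $\E\Pi_d\le e^{\E\Sigma_d}$. Jensen's inequality then gives $\beta_p(d)\le|p-1|\,\E\Sigma_d$. Finally, $\E A_j=2\E W_j^4/n_j\le1-\eps$ for $j\ge2$, so $\E\Sigma_d\le\eps^{-1}\sum_{i\le d}\E\rho_i$.

\paragraph{Part (ii).} Put $\tau=\theta/2-1\in(0,1)$ and $y_j=(n_jn_{j+1})^{-\tau}$. Constants may now depend on the weight law. The variables $n_jA_j$ have a common law, whose tail at $t\ge1$ has order $t^{-\tau}$. So $\E[1\wedge zn_jA_j]\asymp1\wedge z^\tau$ for $z>0$.

If $\Sigma_\infty<\infty$, then $\sum_j1/n_j$ and $\sum_jA_{j+1}/n_j$ are finite. The second series has independent terms, so the three-series theorem gives $\sum_jy_j<\infty$.

Conversely, suppose $\sum_j(1/n_j+y_j)<\infty$. Let $u=1/(1+\tau)$, so that $\tau u=1-u$. Then $\E A_j^{\tau u}=Cn_j^{-\tau u}\to0$. By subadditivity, $\E(T_{j+1}-1)^{\tau u}\le Cn_{j+2}^{-\tau u}$ for large $j$. For such $j$,
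\[
\E\Big[1\wedge\frac{A_{j+1}T_{j+1}}{n_j}\Big]\le C\,\E[1\wedge y_jT_{j+1}^\tau]\le Cy_j+Cy_j^un_{j+2}^{-(1-u)}\le C\Big(y_j+\frac1{n_{j+2}}\Big).
\]
These bounds are summable, so $\sum_j(T_j-1)/n_j$ and $\Sigma_\infty$ are finite almost surely. Theorem \ref{T:limit}(i) finishes the proof.

\paragraph{Part (iii).} Here $X_0=1/n$, and $A_j$ has the law of $2\chi^2_3/k$. Thus
\[
\E A_j^u=(4/k)^u\,\Gamma(u+\tfrac32)/\Gamma(\tfrac32),\qquad\E\log A_j=\log(k_*/k),\qquad\E A_j=6/k .
\]
With $\zeta_j=\sum_{l\le j}\log A_l$, we have $n\Sigma_d=\sum_{j=1}^d\sum_{i=0}^je^{\zeta_j-\zeta_i}$. Let $f(n)$ be the order claimed in the table. The sequence $\E\sqrt{M_d}$ is nonincreasing. By \eqref{E:main} and $1+\Sigma_d\le\Pi_d\le e^{\Sigma_d}$, it suffices to show that for $d=\lfloor Rf(n)\rfloor$ and each $K>0$,
\begin{equation}\label{E:scales}
\lim_{R\to0}\limsup_{n\to\infty}\PP(\Sigma_d>K)=0,\qquad\lim_{R\to\infty}\liminf_{n\to\infty}\PP(\Sigma_d>K)=1 .
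\end{equation}

We have $\log(n\Sigma_d)=\max_{0\le i\le j\le d}(\zeta_j-\zeta_i)+O(\log(d+1))$. If $k<k_*$, the maximum divided by $d$ tends to a positive constant, by the law of large numbers. If $k=k_*$, the maximum divided by $\sqrt d$ converges in law to a positive finite variable, by Donsker's theorem. This proves \eqref{E:scales} for $k\le k_*$.

Let $k>k_*$. The positive root $\tau$ of $\E A_1^\tau=1$ is below, equal to or above $1$ according as $k$ is below, equal to or above $6$. We use two classical tail estimates. They hold for any random walk $\zeta$ with non-lattice steps, $\E e^{\tau\zeta_1}=1$ and $\E[|\zeta_1|e^{\tau\zeta_1}]<\infty$. Let $T=\sum_{j\ge0}e^{\zeta_j}$, and let $H$ be the maximum of $e^{\zeta_j}$ before the first return of the walk to $(-\infty,0]$. Then $\PP(T>t)\asymp t^{-\tau}$ \cite{Kesten} and $\PP(H>t)\asymp t^{-\tau}$ \cite{Iglehart} for $t\ge1$. Consequently
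\[
\E[1\wedge(T/n)]\asymp\E[1\wedge(H/n)]\asymp1/f(n).
\]
The first half of \eqref{E:scales} follows from $\E[1\wedge\Sigma_d]\le(d+1)\,\E[1\wedge(T/n)]$.

For the second half, cut the walk at its weak descending ladder epochs. The excursions are independent and identically distributed, and their mean length is finite because the drift is negative. So for some $c>0$, at least $cd$ of them end by time $d$, with probability tending to one. On that event $\Sigma_d\ge\sum_{l\le cd}1\wedge(H_l/n)$, where the $H_l$ are independent copies of $H$. This sum has mean of order $R$ and variance at most its mean. Chebyshev's inequality completes the proof. \qed

\end{document}
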